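# Tolerance Regions Cut by Hyperplanes in r Rounds: Exact Rates for the Preprocessed Patrick–Fischer Rule

Claude

*Autonomous unpublished manuscript*

The preprocessed form of Patrick and Fischer's decision rule slices tolerance regions off the observation space one at a time, and then subpartitions the slices to make them small. This paper determines what $r$ such rounds can achieve when the cuts are hyperplanes and the space is a cube of fixed dimension $L\ge2$. The number of regions needed to bring every diameter below $\delta$ has order $\delta^{-\gamma}$, where $\gamma=L+2^{1-r}$ for $1\le r<L$ and $\gamma=L$ for $r\ge L$. Random directions drawn before the data are seen attain the same exponent for the average diameter, for every density on the cube.

Theoretical performance is determined for two classes with $n$ samples each and $\beta$-Hölder densities, $0<\beta\le1$, lying between $1/2$ and $2$. When the regions are built without reference to the class probabilities, the best worst-case excess risk of the rule has order $n^{-\beta/(2\beta+\gamma)}$.

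## I. INTRODUCTION

An observation $x$ in the cube $Q=[0,1]^L$, $L\ge2$, is to be assigned to one of the classes $\omega_1,\dots,\omega_M$. Class $\omega_i$ has a known probability $P_i$ and an unknown density $f_i$, and supplies $n_i$ independent training samples. In the preprocessed form of their rule (Case 2 of [1]), Patrick and Fischer partition the space, separately for each class, into distribution-free tolerance regions. On a region that accounts for $v$ samples and has volume $\Phi$, they estimate the density by

$$\hat f_i(x)=\frac{v}{(n_i+1)\Phi},\tag{1}$$

and they substitute these estimates into the Bayes rule. Only one threshold per region has to be retained from the data.

Their simplest partition (Example 3 of [1]) repeatedly slices one region off what remains of the space. They observe that it is inconsistent, because most regions stay long, and they repair it by slicing the slices recursively. They leave open which regions are best.

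Call one pass of slicing a *round*. Our purpose is to find exactly what each round is worth when arbitrary linear ordering functions are permitted. The answer is governed by

$$\gamma=\begin{cases}L+2^{1-r},&1\le r<L,\\ L,&r\ge L.\end{cases}\tag{2}$$

*First*, if $r$ rounds divide the cube into $s$ regions, then half its volume lies in regions of diameter at least a constant times $s^{-1/\gamma}$, however the hyperplanes are chosen. Thus each round halves the excess of the exponent over $L$, and the excess vanishes only at the $L$-th round.

*Second*, there is a random list of ordering functions, chosen in advance, for which the expected average diameter is $O(s^{-1/\gamma})$ under every density. In particular, consistency needs no subpartitioning at all. For Hölder densities bounded away from zero, this list gives the best worst-case rate available to the rule in $r$ rounds. Here the worst case is taken over both the densities and the class probabilities.

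The regions used here are due to Tukey [2]; see also Kemperman [3]. Gessaman [4] obtained a consistent estimate with $L$ rounds, one for each coordinate. Lugosi and Nobel [5] gave general consistency conditions for data-dependent partitions, and Walther and Zhao [6] used Beta coverages in recursive coordinate partitions. Dasgupta and Freund [7] used random directions to shrink the cells of a tree, with a number of levels that grows as the cells shrink.

The number of rounds is the *rank* of a decision tree in the sense of Ehrenfeucht and Haussler [8]. The lower bounds in [9–11] for linear decision lists and trees concern Boolean functions of a growing number of variables. The exponent $L+1$ for a single round is suggested by the classical fact that a spherical cap of diameter $\delta$ has depth of order $\delta^2$. This fact underlies polytope approximation [12] and convex hull peeling [13, 14]. The contributions here are the dependence (2) on $r$, its attainment by directions fixed in advance, and the resulting risk. We know of no earlier versions of these results.

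Section II describes the regions. Section III treats their size and the density estimate, and Section IV the decision rule. The rate of the risk is found in Section V, and Section VI works out three dimensions. Throughout, $c$ and $C$ are positive constants that depend only on the dimension and on $\beta$, and may change from line to line.

## II. DISTRIBUTION FREE TOLERANCE REGIONS

Write $|K|$ for the volume of a convex set in its own dimension. Overlaps along boundaries are ignored.

A *peeling* of a convex polytope $K=K_0$ is a sequence of pieces $J_1,\dots,J_m$ obtained as follows. For $i<m$, a hyperplane divides $K_{i-1}$ into $J_i$ and a remainder $K_i$. The last piece is $J_m=K_{m-1}$, and $m=1$ is allowed.

The only 0-round partition of $K$ is $\{K\}$. An *$r$-round partition* is obtained by peeling $K$ and giving each piece an $(r-1)$-round partition. Its final pieces are called *cells*. These are exactly the partitions produced by linear decision trees of rank at most $r$.

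A *scheme* for $n$ samples is a binary tree with a positive integer $v_y$ at each node and a unit vector $u_y$ at each internal node. The root has region $Q$ and integer $n+1$, and $v_y=v_z+v_{z'}$ when $y$ has children $z,z'$. The region of $y$ contains $v_y-1$ unused samples. They are ranked by decreasing $u_y\cdot x$, and the region is cut orthogonally to $u_y$ through the $v_z$-th of them. The upper side goes to $z$, the lower side goes to $z'$, and the sample on the cut is discarded.

The tree and the integers are fixed before sampling. A direction may depend on the cuts above its node. The whole scheme may also be chosen at random, independently of the samples. It is an *$r$-round scheme* if its tree has the form of an $r$-round partition.

Let $U_y$ be the coverage of the region of $y$, that is, its probability under the sampled density. We use Tukey's theorem [2, 3] in the following form. For a nonrandom scheme, conditionally on the cuts above $y$, every node $z$ below $y$ satisfies

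$$U_z/U_y\sim Be(v_z,\ v_y-v_z).\tag{3}$$

Indeed, given a cut, the unused samples on either side are independent draws from the conditional density there. The successive ratios along a path are therefore independent Beta variables, and their product has the law (3). In particular, for a cell $j$,

$$EU_j=p_j:=\frac{v_j}{n+1},\qquad \operatorname{Var}U_j\le\frac{p_j}{n+2}.\tag{4}$$

We write $\Phi_j$ and $D_j$ for the volume and diameter of this cell.

*Example 1 (coordinate directions).* Suppose that a box is peeled along coordinate directions. Outside a fraction $\eta$ of its volume, a point is removed from a remainder whose volume is at least $\eta$ times the original. Each side of that remainder is then at least $\eta$ times the original side. The removed piece shares all but at most one of these side lengths.

Take $\eta=1/(2r)$. After $r<L$ rounds, half of $Q$ still lies in cells of diameter at least $(2r)^{-r}$. So the difficulty noticed in [1] persists for coordinate cuts until the $L$-th round.

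*Example 2 (random orthogonal directions).* Let $r\le L$; if more rounds are allowed, use only $L$. In round $k$, every current piece is peeled into $m_k$ pieces, and each new piece receives a direction.

A piece about to be peeled has inherited orthonormal directions $u^{(1)},\dots,u^{(k-1)}$, one from each earlier round. Draw $m_k$ independent uniform unit vectors in their orthogonal complement. Use the first $m_k-1$ as the successive ordering directions, and attach each to the piece it removes. Attach the last to the final piece. All these draws can be made before sampling.

Given a budget $S\ge1$, put $\delta=S^{-1/\gamma}$ and $m_k=\lfloor\delta^{-e_k}\rfloor$, where

$$e_k=(L-k+2)2^{-k}\quad(k<r),\qquad e_r=\begin{cases}(L-r+2)2^{1-r},&r<L,\\2^{1-L},&r=L.\end{cases}\tag{5}$$

Since $\sum_{k<r}e_k=L-(L-r+1)2^{1-r}$, the exponents sum to $\gamma$. The number of cells $s=m_1\cdots m_r$ therefore lies between $2^{-L}S$ and $S$. We require $s\le n+1$, and call the scheme *balanced* if the integers of its cells differ by at most one.

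## III. ESTIMATION

The accuracy of (1) depends on how small a region of given volume can be made. The first theorem limits all $r$-round partitions, including those designed with full knowledge of the density.

**THEOREM 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $L$ and $\eta$, with the following property. In every $r$-round partition of $Q$, the cells that violate*

$$\Phi_j\le C_\eta D_j^{\gamma}\tag{6}$$

*have total volume at most $\eta$. If the partition has at most $s$ cells, then cells of diameter at least $cs^{-1/\gamma}$ fill at least half of $Q$.*

The second theorem shows that no knowledge of the density is needed to reach this exponent.

**THEOREM 2.** *For every density on $Q$ and every choice of the integers $v_j$, the scheme of Example 2 satisfies*

$$E\,\frac1s\sum_{j=1}^sD_j\le Cs^{-1/\gamma}.$$

**COROLLARY.** *For $0<\delta\le1$, the least number of cells in an $r$-round partition of $Q$ with all diameters at most $\delta$ lies between $c\delta^{-\gamma}$ and $C\delta^{-\gamma}$.*

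These statements are proved in Appendices I and II.

For $0<\beta\le1$, let $\mathscr F_\beta$ be the set of densities on $Q$ with $1/2\le f\le2$ and $|f(x)-f(y)|\le|x-y|^\beta$. A long cell does no harm if the density is constant along it, so lower bounds require a density that varies along every line. For a positive integer $N$, put

$$\psi(x)=\operatorname{dist}(x,\mathbb Z^L)^2-\frac L{12},\qquad a=N^{-\beta},\qquad f^{N}(x)=1+\frac aL\psi(Nx).$$

Then $\int_Q f^N=1$ and $|f^N-1|\le a/6$. Also $|f^N(x)-f^N(y)|\le a\min(1,N|x-y|)$, so $f^N\in\mathscr F_\beta$. The next lemma is proved in Appendix III.

**LEMMA 1.** *Let $X$ be uniform on a convex body in $Q$ of diameter $D$. For every real $b$ and every $\zeta>0$,*

$$\Pr\{|f^N(X)-b|\le\zeta a\}\le\frac{L}{ND}+6L\sqrt{2L\zeta}.$$

**THEOREM 3.** (a) *Let $\hat f$ be the estimate (1) for the balanced scheme of Example 2. If $s\to\infty$ and $s/n\to0$, then $E\int|\hat f-f|\to0$ for every density $f$ on $Q$. For $f\in\mathscr F_\beta$,*

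$$E\int|\hat f-f|\le C\left(s^{-\beta/\gamma}+\sqrt{s/n}\right).\tag{7}$$

(b) *For every $s$ there is an $f\in\mathscr F_\beta$ such that $\int|g-f|\ge cs^{-\beta/\gamma}$ whenever $g$ is constant on the cells of an $r$-round partition with at most $s$ cells.*

*Proof.* (a) Let $\bar f=U_j/\Phi_j$ on cell $j$. By (4) and the Cauchy–Schwarz inequality,

$$E\int|\hat f-\bar f|=\sum_jE|U_j-p_j|\le\sqrt{s/n}.$$

Since $p_j\le2/s$ and $D_j\le\sqrt L$, Theorem 2 and Jensen's inequality now give

$$E\sum_jU_jD_j^\beta\le C\left(s^{-\beta/\gamma}+\sqrt{s/n}\right).\tag{8}$$

This holds for every density. If $f\in\mathscr F_\beta$, then $\int|\bar f-f|\le\sum_j\Phi_jD_j^\beta\le2\sum_jU_jD_j^\beta$, which proves (7).

For general $f$, choose a Lipschitz function $g$ with $\int|f-g|\le\epsilon$, and use $\int|f-\bar f|=2\int(f-\bar f)_+$. Cells of diameter at most $\rho$ contribute at most $2\epsilon+\rho\operatorname{Lip}(g)$ to the last integral. The other cells contribute at most $\rho^{-1}\sum_jU_jD_j$, whose expectation tends to zero by (8) with $\beta=1$. Let $\rho$ and then $\epsilon$ tend to zero.

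(b) By Theorem 1, we can choose $N$ of order $s^{1/\gamma}$ so that, in every such partition, cells with $ND_j\ge4L$ fill half of $Q$. Choose $\zeta$ so that the last term in Lemma 1 is $1/4$. Then $|g-f^N|>\zeta a$ on at least half of each of these cells, and $\int|g-f^N|\ge\zeta a/4$. ∎

## IV. DECISION RULES AND IMPLEMENTATION

Let $\ell_{ki}\in[0,1]$ be the loss for choosing $\omega_k$ when $\omega_i$ is active. The Patrick–Fischer rule chooses a $k$ minimizing $\sum_i\ell_{ki}P_i\hat f_i(x)$. If $k^*$ is the Bayes decision at $x$, then

$$\sum_i(\ell_{ki}-\ell_{k^*i})P_if_i\le\sum_i(\ell_{ki}-\ell_{k^*i})P_i(f_i-\hat f_i).$$

Hence its risk $R$, given the training data, and the Bayes risk $R^*$ satisfy

$$R-R^*\le\sum_iP_i\int|\hat f_i-f_i|.\tag{9}$$

Suppose that each class uses the balanced scheme of Example 2, with $s_i\to\infty$ and $s_i/n_i\to0$. By Theorem 3, the rule is consistent for all densities on $Q$, all class probabilities and all such losses. This includes $r=1$, where the partition is a single list.

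The directions do not depend on the data and can be shared by the classes. Each training set is replaced by $s-1$ thresholds, from which the volumes can be computed. A candidate is located by $r$ sequential scans, using at most $m_1+\dots+m_r$ inner products.

Theorem 3 also gives the limit of this data reduction. In $r$ rounds, order $\epsilon^{-\gamma/\beta}$ thresholds are necessary to estimate every density in $\mathscr F_\beta$ with integrated error $\epsilon$. With enough samples, that many suffice.

## V. THEORETICAL PERFORMANCE

Consider two classes, the 0–1 loss, and $n_1=n_2=n$. The schemes are chosen before $P_1$ is specified, so that the class probabilities enter only at recognition time. The two classes may use different schemes, and the integers $v_j$ may vary arbitrarily from cell to cell.

**THEOREM 4.** *Let $r\ge1$ and $0<\beta\le1$. For $n\ge n_0(L,\beta)$,*

$$cn^{-\beta/(2\beta+\gamma)}\le\inf\ \sup_{\substack{f_1,f_2\in\mathscr F_\beta\\1/3\le P_1\le2/3}}(ER-R^*)\le Cn^{-\beta/(2\beta+\gamma)},$$

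*where the infimum is over pairs of $r$-round schemes, possibly randomized. The same bounds hold for $\inf\sup_{f\in\mathscr F_\beta}E\int|\hat f-f|$, with $\hat f$ given by (1).*

The lower bound needs the fact that a cell with few samples gives a noisy estimate. This does not follow from the law of its coverage alone, because whether the cell contains a given point depends on its size. The following lemma, proved in Appendix III, accounts for that dependence. Let $v(x)$ denote the integer of the cell containing $x$.

**LEMMA 2.** *Apply any nonrandom scheme to $n$ uniform samples in $Q$, and let $X$ be an independent uniform point. For every fixed measurable $g>0$, every $0<V\le n/2$ and every $\tau>0$,*

$$\Pr\left\{v(X)\le V,\ \left|\log\frac{\hat f(X)}{g(X)}\right|\le\tau\right\}\le8(\tau\sqrt V)^{1/2}.$$

*Proof of Theorem 4.* The upper bounds follow from (7) and (9) with $S=n^{\gamma/(2\beta+\gamma)}$.

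For the lower bound, put $\eta=1/20$ and fix $\zeta\in(0,1/2]$ with $6L\sqrt{20L\zeta}\le\eta$. Let $N$ be the least positive integer with

$$N^{2\beta+\gamma}\ge C_\eta(L/\eta)^\gamma n,\tag{10}$$

and set $a=N^{-\beta}$ and $V=4/(\eta\zeta^2a^2)$. Then $a$ has order $n^{-\beta/(2\beta+\gamma)}$, and $V\le n/2$ for large $n$.

Fix two nonrandom schemes and take $f_2=1$. For an independent uniform point $X$, let

$$Z=\log\hat f_1(X)-\log\hat f_2(X)-\log f_1(X).$$

We claim that, for at least one of the choices $f_1=1$ and $f_1=f^N$,

$$\Pr\{|Z|\ge ca\}\ge\eta/2.\tag{11}$$

Let $\mu_i$ be the sum of $p_j$ over the cells of scheme $i$ with $v_j\le V$. This number does not depend on the densities.

*Case 1: $\mu_i\ge\eta$ for some $i$.* Take $f_1=1$. The class $i$ cell at $X$ has integer at most $V$ with probability $\mu_i$. Condition on the other training set, and apply Lemma 2 with $g$ equal to the other estimate and $\tau=(\eta/16)^2/\sqrt V$. This gives $\Pr\{|Z|>\tau\}\ge\eta/2$. Since $\tau$ is a constant multiple of $a$, (11) follows.

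*Case 2: $\mu_1,\mu_2<\eta$.* Take $f_1=f^N$. Let $T_i$ be the ratio $U_j/p_j$ for the class $i$ cell at $X$. We exclude four events, using $\Phi_j\le2U_j$ in the first two.

1. One of the two cells at $X$ has integer at most $V$. This has probability at most $4\eta$.

2. For some $i$, the class $i$ cell has integer above $V$ and $|T_i-1|>\zeta a$. For a fixed cell, $T=U_j/p_j$ has variance at most $1/v_j$ by (4). Hence $E[T;\,|T-1|>\xi]\le2/(\xi^2v_j)$ for $0<\xi\le1$. Summing with weights $2p_j$ over both classes bounds the probability by $8/(\zeta^2a^2V)=2\eta$.

3. The class 1 cell violates (6). This has probability at most $\eta$.

4. The class 1 cell has $ND_j\ge L/\eta$, and $|f_1(X)-\bar f_1(X)|\le10\zeta a$, where $\bar f_1$ is the average of $f_1$ over the cell. By Lemma 1, applied conditionally on the cell, this has probability at most $2\eta$.

With probability at least $1-9\eta>1/2$, none of these events occurs. The class 1 cell then has

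$$\Phi_j\ge U_j/2\ge p_j/4\ge V/(8n)\ge1/(na^2).$$

By (6) and (10), $ND_j\ge L/\eta$. Since the fourth event does not occur and $f_1,\bar f_1\le2$, we have $|\log\bar f_1(X)-\log f_1(X)|\ge5\zeta a$. Moreover,

$$\hat f_1(X)=\bar f_1(X)/T_1,\qquad\hat f_2(X)=1/T_2,\qquad|\log T_i|\le2\zeta a.$$

Thus $|Z|\ge\zeta a$, which proves (11).

It remains to pass to the risk. By (11), for a constant $c_0\in(0,1/3]$, the set on which

$$|\hat f_1/\hat f_2-f_1|\ge c_0a\tag{12}$$

has expected volume at least $\eta/2$. Draw $\lambda=P_2/P_1$ uniformly from $[1-a/2,\,1+a/2]$, so that $1/3\le P_1\le2/3$. Whenever $\lambda$ lies strictly between $f_1(x)$ and $\hat f_1(x)/\hat f_2(x)$, the rule differs from the Bayes rule at $x$, at cost $P_1|f_1(x)-\lambda|$.

Since $|f_1-1|\le a/6$, the average cost at a point satisfying (12) is at least

$$\frac1{3a}\int_0^{c_0a}t\,dt=\frac{c_0^2a}6.$$

The excess risk, averaged over $\lambda$ and the two choices of $f_1$, is therefore at least $ca$. This distribution of problems does not depend on the schemes, so the bound also holds for randomized schemes.

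For the density estimate, give class 2 the scheme with a single cell. Then $\hat f_2=1$, and (12) gives the lower bound directly. ∎

For $r\ge L$, Theorem 4 gives the familiar rate $n^{-\beta/(2\beta+L)}$ for Hölder classes [15]. For every $r<L$, the loss is a positive power of $n$.

## VI. EXAMPLE

Take $L=3$ and Lipschitz densities. For a target diameter of order $\delta$, the prescription (5) and Theorem 4 give the following orders.

| Rounds | Pieces per peeling, by round | Cells | Best excess risk |
|---|---|---|---|
| 1 | $\delta^{-4}$ | $\delta^{-4}$ | $n^{-1/6}$ |
| 2 | $\delta^{-2},\ \delta^{-3/2}$ | $\delta^{-7/2}$ | $n^{-2/11}$ |
| 3 | $\delta^{-2},\ \delta^{-3/4},\ \delta^{-1/4}$ | $\delta^{-3}$ | $n^{-1/5}$ |

The obvious use of two rounds is to cut the cube into $1/\delta$ slabs parallel to a face, and then peel each slab. This gains nothing over one round. By the planar case of the Corollary, each slab needs order $\delta^{-3}$ cells.

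The optimal first round instead removes caps of thickness $\delta$ and diameter $\sqrt\delta$. Each cap poses a planar problem in which the diameter need only be multiplied by $\sqrt\delta$, and this takes order $\delta^{-3/2}$ cells. In higher dimensions the square root can be taken again at each round, which produces the term $2^{1-r}$.

## CONCLUSIONS

With linear ordering functions, $r<L$ rounds make the preprocessed rule behave as though the dimension were $L+2^{1-r}$. Random orthogonal directions attain this exponent, and no choice of hyperplanes improves it.

The geometric and storage bounds apply to every linear decision tree of rank $r$. The risk bound is specific to the estimate (1), and its worst case includes the class probabilities; we have not proved it with $P_1$ fixed at $1/2$. The restriction to hyperplanes is essential. Removing the balls of a $\delta$-cover one after another gives $O(\delta^{-L})$ cells of diameter at most $2\delta$ in a single round. The dependence of the constants on $L$ has not been optimized.

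## APPENDIX I. PROOF OF THEOREM 1

For a $d$-dimensional convex polytope $K$, let $q(K)=|\partial K|/|K|$, where $|\partial K|=2$ for a segment. We follow this ratio through sections of decreasing dimension, one for each round.

Consider a peeling of $K$, with $d\ge2$. Give each piece the unit normal of its cut that points into the piece, and give the last piece an arbitrary unit vector. Let $X$ be uniform on $K$. Let $J$ be its piece, $u$ the corresponding vector, and $h$ the width of $J$ in direction $u$. Put

$$\tau=\max_{y\in J}u\cdot y-u\cdot X,\qquad K'=J\cap(X+u^\perp),\qquad q=q(K),\qquad q'=q(K').$$

**LEMMA 3.** *For $0<\eta<1$, with probability at least $1-(d+1)\eta$,*

$$q'\le\frac{\sqrt{2d}}\eta\left(q+\sqrt{q/h}\right).\tag{13}$$

*Proof.* Fix a piece $J$. Let $A(t)$ and $B(t)$ be the volume and boundary measure of its section at depth $t\in[0,h]$ below the top. We begin with the surface area computation used in Schwarz symmetrization.

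Suppose that a facet $F$ has outer normal at angle $\alpha_F\in(0,\pi)$ to $u$, and contributes $B_F(t)$ to $B(t)$. Its area is $\int B_F(t)\,dt/\sin\alpha_F$. Also $A'=\sum_FB_F\cot\alpha_F$ almost everywhere. The triangle inequality in the plane gives $\sum_FB_F/\sin\alpha_F\ge\sqrt{B^2+A'^2}$. Including the top and bottom faces, and using $A(h)-A(0)=\int_0^h A'$, we obtain

$$|\partial J|-2A(h)\ge\int_0^h\left(\sqrt{B^2+A'^2}-A'\right)dt.\tag{14}$$

By Brunn's theorem, $A^{1/(d-1)}$ is concave. Since it is nonnegative, $A'\le b:=(d-1)A/t$. The function $y\mapsto\sqrt{B^2+y^2}-y$ is decreasing, so the integrand in (14) is at least

$$\sqrt{B^2+b^2}-b\ge\frac{B^2}{B+2b}=A\,\frac{(B/A)^2}{B/A+2(d-1)/t}.$$

For every piece but the last, the left side of (14) is exactly the decrease in the surface area of the remainder. For the last piece, it is at most the remaining surface area. Summing over the pieces and dividing by $|K|$ gives

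$$E\,\frac{q'^2}{q'+2(d-1)/\tau}\le q.\tag{15}$$

Shrink $J$ by the factor $1-\eta$ toward one of its lowest points. The image lies in $J$ at depth at least $\eta h$. Therefore

$$\Pr\{\tau<\eta h\}\le1-(1-\eta)^d\le d\eta.$$

Together with Markov's inequality in (15), this shows that

$$q'^2\le\frac q\eta\left(q'+\frac{2d}{\eta h}\right)$$

with the stated probability. Solving for $q'$ gives (13). ∎

**LEMMA 4.** *Let $0\le r<d$ and $0<\eta<1$. There is a constant $C(d,r,\eta)$ with the following property. Take any $r$-round partition of any $d$-dimensional convex polytope $K$. With probability at least $1-\eta$, the cell $G$ containing a uniform point of $K$ satisfies*

$$|G|\le C(d,r,\eta)\,D^d\,(qD)^{2^{1-r}},\qquad D=\operatorname{diam}G,\quad q=q(K).$$

*Proof.* Always $|G|\le D^d$, so the inequality holds with constant 1 whenever $qD\ge1$.

If $r=0$, then $G=K$. The volume of $K$ is at most $D$ times that of its projection on a hyperplane, and the projection has volume at most $|\partial K|/2$. Thus $qD\ge2$, and the claim follows.

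Now let $r\ge1$ and $\epsilon=2^{1-r}\le1$. Apply the preceding notation to the first round, and put $G'=G\cap K'$.

Given $J$ and $\tau$, the point $X$ is uniform on $K'$. The later rounds induce an $(r-1)$-round partition of $K'$, whose cell at $X$ is $G'$. Since $\operatorname{diam}G'\le D$, induction gives, with probability at least $1-\eta$,

$$|G'|\le C(d-1,r-1,\eta)\,D^{d-1}(q'D)^{2\epsilon}.\tag{16}$$

Put $y=\min(h/D,1)$. The width of $G$ in direction $u$ is at most $yD$. Integration over sections gives $E[1/|G'|\mid G]\le yD/|G|$. Hence, with probability at least $1-\eta$,

$$|G|\le yD|G'|/\eta.\tag{17}$$

Suppose that (13), (16) and (17) hold and that $qD<1$. Then (13) implies

$$q'D\le\frac{2\sqrt{2d}}\eta\sqrt{qD/y}.$$

Substitution into (16) and (17) yields

$$|G|\le C'D^d\,y^{1-\epsilon}(qD)^\epsilon\le C'D^d(qD)^\epsilon,$$

where $C'$ depends only on $d,r,\eta$. The total probability of failure is at most $(d+3)\eta$. Replacing $\eta$ by $\eta/(d+3)$ completes the induction. ∎

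For $r<L$, Lemma 4 with $q(Q)=2L$ gives (6). For $r\ge L$, (6) follows from $\Phi_j\le D_j^L$.

Finally, suppose that there are at most $s$ cells. Those of volume below $1/(4s)$ fill at most a quarter of $Q$. Taking $\eta=1/4$ in (6), we find that half of $Q$ lies in cells with $D_j\ge(4C_{1/4}s)^{-1/\gamma}$. This proves Theorem 1.

## APPENDIX II. PROOFS OF THEOREM 2 AND THE COROLLARY

The following lemma assumes nothing about where the cuts are placed. This is why Theorem 2 holds for every density.

**LEMMA 5.** *Let a convex polytope of dimension $d\ge2$ and diameter $\Delta$ be peeled into $J_1,\dots,J_m$. Suppose that, for each $i\le m$, the vector $u_i$ is uniform on the unit sphere conditionally on $K_{i-1}$. For $i<m$, suppose that $J_i$ is the upper part of $K_{i-1}$ in direction $u_i$. Let $t_i$ be the width of $J_i$ in that direction, and put $\theta=m^{-1/(d+1)}$. Then*

$$\bar D:=\frac1m\sum_iE\operatorname{diam}J_i\le C\Delta\theta,\qquad\bar t:=\frac1m\sum_iEt_i\le C\Delta\theta^2.$$

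*Proof.* Rescale so that $\Delta=1$. Let $H_K(u)=\max_{x\in K}u\cdot x$, and let $w(K)$ be the average of $H_K$ over the unit sphere. Comparison with a segment gives the first inequality in

$$c\operatorname{diam}K\le w(K)\le\tfrac12\operatorname{diam}K.$$

*Part 1: shallow pieces are small on average.* We perturb a Gaussian direction, a device familiar from the study of maxima of Gaussian fields [16].

Let $\rho$ have the law of the length of a standard Gaussian vector, and let $z$ be a standard Gaussian vector. Take them independent of each other and of the peeling. Then $g=\rho u_i$ is standard Gaussian conditionally on $K_{i-1}$.

Every $x\in J_i$ has $g\cdot x\ge H_{K_{i-1}}(g)-\rho t_i$. Thus, for $b>0$,

$$H_{K_{i-1}}(g+bz)\ge H_{K_{i-1}}(g)-\rho t_i+bH_{J_i}(z).$$

Conditionally on $K_{i-1}$, the vector $g+bz$ has the law of $\sqrt{1+b^2}\,g$. Take expectations and divide by $E\rho$ to obtain

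$$b\,Ew(J_i)\le Et_i+\left(\sqrt{1+b^2}-1\right)Ew(K_{i-1})\le Et_i+b^2/4.$$

Averaging over $i$ and setting $b=2\sqrt{\bar t}$ gives

$$\bar D^2\le C\bar t.\tag{18}$$

*Part 2: deep pieces reduce $w$.* Define $K_m$ to be the lowest face of $J_m$ in direction $u_m$. The last piece can then be treated as if it had been cut off along that face.

Write $D_i=\operatorname{diam}J_i$, and let $p$ be a highest point of $J_i$. For $x\in K_i$, the segment from $p$ to $x$ meets the cutting hyperplane at a point $y\in J_i$. Thus $p-x=\lambda(p-y)$ with $\lambda\ge1$.

If a unit vector $u$ satisfies $|u-u_i|\le t_i/(2D_i)$, then $u\cdot(p-y)\ge t_i/2$. Consequently,

$$H_{K_{i-1}}(u)-H_{K_i}(u)\ge t_i/2.$$

Such vectors occupy a fraction at least $c(t_i/D_i)^{d-1}$ of the sphere, and the difference is nonnegative elsewhere. Hence

$$t_i^d\le CD_i^{d-1}\bigl(w(K_{i-1})-w(K_i)\bigr).$$

The decreases in $w$ sum to at most $1/2$. Hölder's inequality, applied jointly to the expectation and the average over $i$, gives

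$$\bar t\le C\bar D^{(d-1)/d}m^{-1/d}.\tag{19}$$

Combining (18) and (19) gives $\bar D\le C\theta$. Then (19) gives $\bar t\le C\theta^2$. ∎

*Proof of Theorem 2.* Consider a piece produced in round $k$, with directions $u^{(1)},\dots,u^{(k)}$. Let $t_k$ be its width along $u^{(k)}$. Let $\Delta_k$ be the diameter of its projection on the orthogonal complement $W_k$ of all $k$ directions. A bar will denote the expected average over the pieces of a round. Initially $W_0=\mathbb R^L$ and $\bar\Delta_0=\sqrt L$.

Condition on a piece from round $k-1$ and its directions. Its next cuts have normals in $W_{k-1}$, so they induce a peeling of its projection on $W_{k-1}$. Each remainder is determined by the samples and the earlier draws. The next direction is therefore conditionally uniform in $W_{k-1}$, which has dimension $L-k+1$. For $k<L$, Lemma 5 gives

$$\bar\Delta_k\le C\theta_k\bar\Delta_{k-1},\qquad\bar t_k\le C\theta_k^2\bar\Delta_{k-1},\qquad\theta_k=m_k^{-1/(L-k+2)}.\tag{20}$$

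For $k<r$, (5) gives $\theta_k\le2\delta^{2^{-k}}$. By induction,

$$\bar\Delta_k\le C\delta^{1-2^{-k}},\qquad\bar t_k\le C\delta.$$

If $r<L$, then $\theta_r\le2\delta^{2^{1-r}}$, and (20) gives $\bar\Delta_r,\bar t_r\le C\delta$. If $r=L$, the last round divides an interval. In that case $\Delta_L=0$ and $\bar t_L=\bar\Delta_{L-1}/m_L\le C\delta$.

A final cell has diameter at most $t_1+\dots+t_r+\Delta_r$, where $t_k$ refers to the round $k$ piece containing it. All pieces of a given round contain equally many cells. Averaging gives the bound $C\delta\le Cs^{-1/\gamma}$. ∎

*Proof of the Corollary.* The lower bound follows from Theorem 1. For the upper bound we replace Lemma 5 by a deterministic peeling, using a net of directions as in [12].

Place a $d$-dimensional polytope, $d\ge2$, in a ball of radius $\Delta$ centered at the origin. For $0<\theta\le1$, choose a $\theta$-net of the unit sphere with at most $C\theta^{1-d}$ points. When the remainder lies within radius $\rho\le\Delta$, remove in turn its intersections with the half-spaces

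$$u\cdot x\ge\rho-2\theta^2\Delta,\qquad u\text{ in the net}.$$

Each piece has width at most $2\theta^2\Delta$ along $u$. It lies within distance $2\theta\Delta$ of $\rho u$, so its diameter is at most $4\theta\Delta$.

A surviving point satisfies $(1-\theta^2/2)|x|\le\rho-2\theta^2\Delta$, and hence $|x|\le\rho-\theta^2\Delta$. Repetition exhausts the polytope in at most $C\theta^{-(d+1)}$ pieces.

Use this peeling on the successive projections, with $\theta=\delta^{2^{-k}}$ in round $k<r$ and $\theta=\delta^{2^{1-r}}$ in round $r$. If $r=L$, use $\lceil1/\theta\rceil$ equal intervals in the last round. The preceding recursion now bounds every cell, and gives at most $C\delta^{-\gamma}$ cells of diameter at most $C\delta$. Rescale $\delta$. ∎

## APPENDIX III. PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Call the body $G$. We may assume that $\epsilon=1/(ND)<1$. Let $I\subset G$ be a segment of length $D$.

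The set $(1-\epsilon)G+\epsilon I$ lies in $G$ and has volume at least $(1-\epsilon)^L|G|$. It is a union of segments of length $1/N$ parallel to $I$. Hence all but a fraction $L/(ND)$ of $G$ lies on chords parallel to $I$ of length at least $1/N$.

Magnify such a chord by $N$, so that its length is $\ell\ge1$. It divides into at most $1+L(\ell+1)\le3L\ell$ intervals, on each of which one lattice point is nearest. On each interval, $\psi$ is a monic quadratic in arc length.

The event in the lemma confines $\psi$ to an interval of length $2L\zeta$. A monic quadratic takes values in such an interval on a set of measure at most $2\sqrt{2L\zeta}$. The event therefore occupies a fraction at most $6L\sqrt{2L\zeta}$ of the chord. Integrate over the chords. ∎

*Proof of Lemma 2.* Under the uniform density, coverage equals volume. Fix a cell $j$ with $v=v_j\le V$. Let $z$ be the highest node on the path to $j$ with $v_z\le2v$; possibly $z=j$. Since $2v\le n$, this node has a parent $y$, and $v_y>2v$.

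Condition on the cuts above $y$. This fixes its region $G_y$, its volume $\Phi_y$ and its direction. Put $m=v_y-1\ge2v$. By (3), the density of $\log(\Phi_j/\Phi_y)$ at $\log t$ is

$$v\binom mv t^v(1-t)^{m-v}\le v\sqrt{\frac{m}{2\pi v(m-v)}}\le\sqrt v.$$

The first inequality follows by maximizing at $t=v/m$ and applying Stirling's bounds. Thus, for each fixed $x$, the event

$$|\log(p_j/\Phi_j)-\log g(x)|\le\tau$$

has conditional probability at most $\epsilon:=2\tau\sqrt V$.

Next put $B=\Phi_z/\Phi_y$. For $x\in G_y$, draw the hyperplane through $x$ orthogonal to $u_y$, and let $t(x)$ be the fraction of $G_y$ on the side assigned to $z$. If $x$ lies in cell $j$, then $B\ge t(x)$. This has conditional probability at most $EB^2/t(x)^2$, and (3) gives

$$EB^2=\frac{v_z(v_z+1)}{v_y(v_y+1)}\le\frac{8v^2}{v_y^2}.$$

When $x$ is uniform on $G_y$, the fraction $t(x)$ is uniform on $(0,1)$. The conditional contribution of cell $j$ to the probability in the lemma is therefore at most

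$$\Phi_y\int_0^1\min\left(\epsilon,\frac{EB^2}{t^2}\right)dt\le2\Phi_y\sqrt{\epsilon\,EB^2}\le8(\tau\sqrt V)^{1/2}\,\Phi_y\frac v{v_y}.$$

Since $E\Phi_y=v_y/(n+1)$, its expectation is at most $8(\tau\sqrt V)^{1/2}p_j$. Sum over $j$. ∎
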